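# SIREN: Sine Scores for Instance-Optimal Robust Estimation from Blocks in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber-of-means (HOMER) estimates a Hilbert-valued mean from $k$ blocks of size $m$ and tolerates a corrupted minority. Its guaranteed error has order $\sigma/\sqrt m$, however few blocks are corrupted. We determine the optimal cost of corrupted blocks. Our estimator, SIREN, has error at most a constant times the expected error of the clean sample mean plus an explicit modulus. A lower bound matches this modulus at every distribution with a finite mean. SIREN needs no scale parameter and also tolerates corrupted points scattered across blocks. Under a finite variance, its bound is sub-Gaussian. We then treat estimators that see only ordinary block means. For sub-Gaussian data and a small corrupted fraction $\epsilon\ge e^{-m}$, this restriction raises the optimal corruption term from $\epsilon/\sqrt m$ to $(\epsilon/\sqrt m)\sqrt{1+\log(1/\epsilon)/\log(2m)}$. With $p$ moments, a related estimator permits root-$n$ inference for $k=O(m^{p-2})$.

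## 1 INTRODUCTION

Data often arrive in blocks, one per worker, subject, or device, and an entire block may be unreliable. You and Cho (2026) combine the block means through a radial Huber center, called HOMER. Their Theorem 3 tolerates a bad fraction $3/8$. For $n=km$ observations with total variance $\sigma^2$, their Theorem 4 gives
$$\|\hat\mu-\mu\|\le 4\sigma/\sqrt m\quad\text{with probability at least }1-e^{-k/32}.\tag{1}$$
This radius uses the full trace of the covariance. It does not shrink as corruption becomes rare, and the threshold depends on $\sigma$. Scattered corruption is not covered.

A better bound faces a conflict. Corrupted blocks have little effect only if block scores are bounded at the scale of a typical block error. Block means are skewed, however, and clipping them at that scale creates bias.

We resolve the conflict with the block score
$$\sin\Big(\sum_{i\in B_j}\arcsin g_i\Big),$$
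where $g_i\in[-1,1]$ is a rescaled Huber score of one observation. This block score is bounded by one. Its expectation is exactly zero whenever $\mathbb Eg_i=0$, whatever the skewness. We call the resulting method SIREN, for SIne-based Robust EstimatioN.

**Contributions.**

1. **Robustness.** We bound the error of SIREN under simultaneous block and point corruption. The joint cost of confidence and corruption is optimal, up to a constant, at every distribution.
2. **Block means.** We obtain optimal rates when only block means are available. No aggregator of block means, including HOMER, can match SIREN uniformly.
3. **Inference.** For a fixed direction, we relax the condition $k=o(m)$ of You and Cho (2026, Corollary 7) to $k=O(m^{p-2})$ under $p\ge3$ moments.

All proofs are in the appendix.

## 2 RELATED WORK

**Robust mean estimation.** Geometric median-of-means has a trace-type guarantee like (1) (Minsker, 2015), with refinements under further assumptions (Minsker and Strawn, 2024). Lugosi and Mendelson (2019a) obtained the sub-Gaussian rate. Later work covers general norms, corrupted points, and fast computation (Lugosi and Mendelson, 2019b, 2021; Depersin and Lecué, 2022; Oliveira and Resende, 2023). Sharp constants for clean data are studied by Gupta et al. (2024) and Rubtsov (2026). Dang et al. (2023) prove distribution-wise optimality for clean scalar data. Our lower bound uses their idea of perturbing a given law by a bounded density.

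**Corrupted blocks.** Let $v$ be the largest directional variance and $\epsilon$ the corrupted fraction. Robust sub-Gaussian estimators applied to block means pay $\sqrt{\epsilon v/m}$. With higher moments, trimming and tail bounds for sums reduce the leading cost to $\epsilon\sqrt{v\log(1/\epsilon)/m}$. Median-type analyses reach $\epsilon\sqrt{v/m}$ but add a normal-approximation bias, of order $1/m$ under a third moment (Yin et al., 2018; Minsker, 2019, 2025). For distributions on a finite set, Qiao and Valiant (2018) attain $\epsilon/\sqrt m$. The general method of Jain and Orlitsky (2020) has an extra factor $\sqrt{\log(1/\epsilon)}$.

Our moment rates are known when $\epsilon=0$, when $m=1$, and in the worst case over finite-variance laws. To our knowledge, the optimal block term for general laws is new, as is the gap between raw blocks and block means.

**Tests and characteristic functions.** Selection by pairwise tests follows Birgé (2006) and Lugosi and Mendelson (2019a). Sine scores appear in Andrews (1974), and Bahmani (2021) uses characteristic functions for robust means. Our product identity resembles the device in McLeish (1974). Roots of empirical characteristic functions are used for grouped data by Meister (2007).

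## 3 SIREN IN HILBERT SPACE

Let $X_1,\dots,X_n$ be iid with law $P$ on a real separable Hilbert space $\mathcal H$. Assume $\mathbb E\|X\|<\infty$ and put $\mu=\mathbb EX$. Fixed blocks $B_1,\dots,B_k$ have size $m$ and means $Z_1,\dots,Z_k$. Write $\xi_u=\langle u,X-\mu\rangle$ and
$$\sigma^2=\mathbb E\|X-\mu\|^2,\qquad \nu_p=\sup_{\|u\|\le1}\|\xi_u\|_{L^p},\qquad v=\nu_2^2 .$$
These may be infinite. For $0<\delta<1$, set $t=\log(e/\delta)$. The Huber score $\psi_\tau$ clips a real number to $[-\tau,\tau]$.

### 3.1 Corruption model and modulus

An *$(\epsilon,\alpha)$-corruption* replaces at most $\epsilon k$ whole blocks and at most $\alpha n$ further points. It may depend on the entire sample. Tildes denote observed quantities. Define
$$a=\frac{\epsilon}{\sqrt m}+\sqrt{\frac tn},\qquad \eta=\alpha+\frac\epsilon m+\frac tn,$$
so that $a^2\le2\eta$. The tail and the clipped variance at level $\tau$ are
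$$b(\tau)=\sup_{\|u\|\le1}\mathbb E(|\xi_u|-\tau)_+,\qquad s(\tau)^2=\sup_{\|u\|\le1}\mathbb E\psi_\tau(\xi_u)^2 .$$
Our bounds use
$$\mathcal E=\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i-\mu\Big\|,\qquad \Omega=\min_{\tau\ge0}\{b(\tau)+\eta\tau+a\,s(\tau)\}.$$
The minimum exists because $b$ and $s$ are continuous and $\eta>0$.

### 3.2 Block scores and selection

**Proposition 1 (Exact centering).** *If $g_1,\dots,g_m$ are iid in $[-1,1]$, then*
$$\mathbb E\sin\Big(\sum_{i=1}^m\arcsin g_i\Big)=\operatorname{Im}\Big(\mathbb E\sqrt{1-g_1^2}+\mathrm i\,\mathbb Eg_1\Big)^m .$$

For distinct candidates $\theta,\theta'\in\mathcal H$, define the affine function
$$x(z)=\frac{\|z-\theta'\|^2-\|z-\theta\|^2}{\|\theta-\theta'\|^2}.$$
It equals $1$ at $\theta$ and $-1$ at $\theta'$. We use it to build statistics satisfying $S(\theta,\theta')=-S(\theta',\theta)$ and $S(\theta,\theta)=0$. Given such a statistic, put
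$$r(\theta)=\sup\{\|\theta'-\theta\|:S(\theta,\theta')\le0\},\qquad r_*=\inf_\theta r(\theta).$$
If $r_*>0$, a *winner* is any point with $r\le2r_*$. If $r_*=0$, it is the limit of any sequence along which $r\to0$.

**Proposition 2 (Selection).** *A winner exists. Every winner $\hat\mu$ satisfies $\|\hat\mu-\mu\|\le2r(\mu)$.*

### 3.3 The estimator

Fix $0<\epsilon_*<1/2$ and suppose $\epsilon\le\epsilon_*$. Put $\Delta=1-2\epsilon_*$, and let $K\ge1$ be a large constant depending only on $\epsilon_*$.

If $k<Kt/\epsilon_*$, first cut every block into pieces of size $\lfloor\epsilon_*n/(2Kt)\rfloor$. Discard the leftovers, double $\alpha$, and treat the pieces as blocks. Then set
$$\bar\epsilon=\max\{\epsilon,Kt/k\},\quad \gamma=\arcsin\{(2+\Delta)\bar\epsilon\},\quad \kappa=\sin\frac\gamma m,\quad \beta=\frac{\Delta}{20}\,\frac{\bar\epsilon}{\bar\epsilon+m\alpha}.$$
With $\varphi(x)=\arcsin\psi_{\kappa+\beta}(\kappa x)$, SIREN is any winner for
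$$S(\theta,\theta')=\frac1k\sum_{j=1}^k\sin\Big[\sum_{i\in B_j}\varphi\{x(\tilde X_i)\}\Big].\tag{2}$$
No feature of $P$ enters this definition. The distance between the two candidates sets the scale of each comparison.

## 4 BLOCK ROBUSTNESS AND HIGH-CONFIDENCE BOUNDS

**Theorem 3 (High-confidence bound).** *There are $c,C>0$, depending only on $\epsilon_*$, with the following property. Suppose $\epsilon\le\epsilon_*$ and $\alpha+t/n\le c$. With probability at least $1-\delta$, for every $(\epsilon,\alpha)$-corruption, every SIREN solution satisfies*
$$\|\hat\mu-\mu\|\le C(\mathcal E+\Omega).$$

**Proof sketch.** Compare $\mu$ with a distant candidate. Without noise, every block would score $\sin\gamma=(2+\Delta)\bar\epsilon$. By Proposition 1, noise changes the expected score by only a small *multiple* of $\bar\epsilon$. Corrupted blocks subtract at most $2\bar\epsilon$. The remaining margin absorbs sampling error and scattered corruption, so $\mu$ wins.

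The modulus cannot be reduced at any distribution.

**Theorem 4 (Lower bound at every law).** *Let $0<\delta\le1/8$. For every $P$ with a finite mean, there is a law $Q$ with $\frac12\le dQ/dP\le\frac32$ and the following property. For every estimator, one of the two laws admits a possibly randomized $(\epsilon,\alpha)$-corruption under which the error is at least $\Omega(P)/200$ with probability greater than $\delta$.*

Moment bounds make the modulus explicit.

**Corollary 5 (Moment classes).** *If $\sigma<\infty$, the bound in Theorem 3 is at most a constant times*
$$\sqrt{\frac{\sigma^2+vt}{n}}+\epsilon\sqrt{\frac vm}+\inf_{q\ge2}\nu_q\Big(\alpha+\frac\epsilon m\Big)^{1-1/q}.\tag{3}$$
*Fix $p\ge2$ and $\delta\le1/8$. Consider all laws obeying given bounds $\sigma,v,\nu_p$, where $\sqrt v\le\nu_p$ and $1\le\sigma^2/v\le\dim\mathcal H$. Then (3), with $q\in\{2,p\}$, is the minimax rate up to constants depending on $p$ and $\epsilon_*$.*

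For $\alpha=0$ and $k\asymp t$, (3) replaces the order $\sigma\sqrt{t/n}$ in (1) by $\sqrt{(\sigma^2+vt)/n}$. This holds for any corrupted fraction bounded away from $1/2$. For larger $k$, the bound continues to improve as $\epsilon$ decreases. For large $m$, the choice $\alpha=1/m$ permits one adversarial point in every block.

## 5 AGGREGATION OF ORDINARY BLOCK MEANS

SIREN transforms observations before summing them. HOMER uses only the block means. We now impose that restriction and take $\alpha=0$.

Fix an integer $p$ with $2\le p\le2m$. If $\epsilon<t/k$, run the procedure with $(t/k,2)$ in place of $(\epsilon,p)$. In this section, $\gamma=K\epsilon$ for a large absolute constant $K$. Define
$$\hat\phi(\omega)=\frac1k\sum_{j=1}^k\exp\{\mathrm i\omega\gamma\,x(\tilde Z_j)\},\qquad \omega\ge0 .$$
Let $\hat z(\omega)$ be its continuous $m$th root with $\hat z(0)=1$. Set $\hat z=0$ from the first zero of $\hat\phi$ onward. With the signed measure $\Lambda$ of Lemma 10, put
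$$S(\theta,\theta')=\int\psi_{\omega+\omega^2}\{m\operatorname{Im}\hat z(\omega)\}\,\Lambda(d\omega).\tag{4}$$
Exchanging the candidates conjugates $\hat z$, so $S$ is antisymmetric.

**Theorem 6 (Upper bound from block means).** *There are absolute constants $c,C>0$ with the following property. Suppose $\epsilon+t/k\le c$. With probability at least $1-\delta$, for every $(\epsilon,0)$-corruption, every winner for (4) satisfies*
$$\|\hat\mu-\mu\|\le C\bigg\{\sqrt{\frac{\sigma^2+vt}{n}}+\epsilon\sqrt{\frac{pv}m}+\nu_p\Big(\frac\epsilon m\Big)^{1-1/p}\bigg\}.$$

The only loss relative to (3) at $q=p$ is the factor $\sqrt p$. This factor is necessary.

**Theorem 7 (Lower bound from block means).** *Let $m\ge2$, let $N\le m$ be odd, and suppose $0<\epsilon\le(2m)^{-2N}$. Let $P$ be standard normal on $\mathbb R$. There is $Q$ with $\frac12\le dQ/dP\le\frac32$ and the following property. For every $k$ and every function of the observed block means, one of the two laws admits a randomized $(\epsilon,0)$-corruption under which the error is at least $(\epsilon/16)\sqrt{N/m}$ with probability at least $3/8$.*

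**Corollary 8 (The cost of averaging).** *Consider laws with total variance at most $\sigma^2\in[1,\dim\mathcal H]$ and $\nu_p\le\sqrt p$ for all $p\ge2$. Suppose $\epsilon\ge e^{-m}$, $\epsilon+t/k\le c$, and $\delta\le1/8$. Up to absolute constants, the minimax error is*
$$\sqrt{\frac{\sigma^2+t}{n}}+\frac{\epsilon}{\sqrt m}\quad\text{from raw blocks,}$$
$$\sqrt{\frac{\sigma^2+t}{n}}+\frac{\epsilon}{\sqrt m}\sqrt{1+\frac{\log(1/\epsilon)}{\log(2m)}}\quad\text{from block means.}$$

Thus no sharper analysis of HOMER, or of any other rule applied to $\tilde Z_1,\dots,\tilde Z_k$, can give Theorem 3.

## 6 APPLICATIONS IN HILBERT SPACES

**Kernel mean embeddings.** Suppose the kernel is at most one on the diagonal. Then $\sigma\le1$ and $|\xi_u|\le2$. Taking $\tau=2$ in the modulus gives embedding error
$$\|\hat\mu-\mu\|\lesssim\sqrt{t/n}+\epsilon/\sqrt m+\alpha .$$

**Distributed gradients.** Let $k$ workers report mini-batch means at a fixed parameter. Fix $p$ and assume $\nu_p\lesssim\sqrt v$. The last term in Theorem 6 is $O(\epsilon\sqrt{v/m})$ when $\epsilon\ge m^{1-p/2}$. Otherwise it is $O(\sqrt v\,m^{(1-p)/2})$. For $k\le m^{p-2}$, the error therefore has the Gaussian order $\sqrt{(\sigma^2+vt)/n}+\epsilon\sqrt{v/m}$. A bias of order $1/m$ is dominated by $n^{-1/2}$ only when $k\lesssim m$.

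## 7 EFFICIENCY AND INFERENCE

Bias cancellation also permits inference with more blocks. Fix a direction $u$, a threshold $\lambda>0$, and an integer $p\ge3$. Let $c_1,\dots,c_p$ solve the Vandermonde system $\sum_lc_ll^{2j-1}=\mathbf 1\{j=1\}$ for $1\le j\le p$. Let $\theta_0$ be a median of the $\langle u,\tilde Z_j\rangle$. Define
$$\hat\phi_l=\frac1k\sum_{j=1}^k e^{\mathrm il\sqrt m(\langle u,\tilde Z_j\rangle-\theta_0)/\lambda},\qquad \hat\theta=\theta_0+\frac\lambda{\sqrt m}\sum_{l=1}^pc_l\arg\hat\phi_l .$$

**Proposition 9 (Projected inference).** *Assume $\mathbb E|\xi_u|^p<\infty$ and $v_u=\mathbb E\xi_u^2>0$. Let $m,k\to\infty$ with $k=O(m^{p-2})$, and allow $o(\sqrt k)$ corrupted blocks. Then*
$$\sqrt n\,(\hat\theta-\langle u,\mu\rangle)\Rightarrow\mathcal N(0,V_\lambda),\qquad V_\lambda=\lambda^2\sum_{l,l'}c_lc_{l'}\sinh(ll'v_u/\lambda^2).$$
*Moreover, $-2\lambda^2\log|\hat\phi_1|\to v_u$ in probability, and $V_\lambda\to v_u$ as $\lambda\to\infty$.*

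## 8 DISCUSSION

The guarantees concern new estimators and do not sharpen the bound for HOMER itself. HOMER is also much easier to compute. We have no polynomial-time algorithm for the winners. Statistical-query bounds suggest that error linear in $\epsilon$ is computationally hard even for Gaussian data (Diakonikolas et al., 2017). We have not optimized the constants.

Optimality at every law applies to $\Omega$. The term $\mathcal E$ is justified only in the minimax sense of Corollary 5. The procedures need upper bounds on both corruption levels. Strongly unequal block sizes and dependence within blocks remain open.

## A PROOFS

### A.1 Basic properties

We use symmetrization, Rademacher contraction, and Talagrand's inequality (Boucheron et al., 2013, Chapters 11 and 12). We need the last in the following form. Let $U_j$ be iid. Let $T=\sup_f|k^{-1}\sum_jf(U_j)-\mathbb Ef|$ over a separable class with $|f|\le2$ and $\mathbb Ef^2\le\varsigma^2$. For every $t\ge1$, with probability at least $1-e^{-t}$,
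$$T\le C\big(\mathbb ET+\varsigma\sqrt{t/k}+t/k\big).\tag{5}$$
Integrating the tail shows that the same expression bounds $\|T\|_{L^t}$, with another absolute constant.

*Proof of Proposition 1.* Use $e^{\mathrm i\arcsin g}=\sqrt{1-g^2}+\mathrm ig$ and independence. ∎

*Proof of Proposition 2.* Antisymmetry gives $\|\theta-\theta'\|\le\max\{r(\theta),r(\theta')\}$ for every pair. If $r_*>0$, take $\theta'=\mu$ and use $r_*\le r(\mu)$. If $r_*=0$, the inequality shows that a sequence with $r\to0$ is Cauchy. Its limit lies within $r(\mu)$ of $\mu$. ∎

For the pair $(\mu,\theta')$ we have
$$x(X)=1+y,\qquad y=\langle w,X-\mu\rangle,\qquad w=\frac{2(\mu-\theta')}{\|\mu-\theta'\|^2}.$$
Hence, for $\rho,\zeta>0$,
$$S(\mu,\theta')>0\ \text{ whenever }\|w\|\le\zeta/\rho\quad\Longrightarrow\quad\|\hat\mu-\mu\|\le4\rho/\zeta.\tag{6}$$
Both upper bounds verify (6) on a measurable event of the clean sample. They therefore hold for every corruption and every choice of winner. If $X$ is constant, the arguments are deterministic and apply with every $\rho>0$.

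### A.2 High-confidence bound

*Proof of Theorem 3.* Here $C$ depends only on $\Delta$. We choose $K$ first and then a small $\zeta\in(0,1)$. The constant $c$ is chosen last.

**Parameters.** First suppose $k\ge Kt/\epsilon_*$, so that $\bar\epsilon\le\epsilon_*$. For small $c$, we have $\alpha\le\Delta/200$ and $\eta\le1$. The definitions give $\sin\gamma\le1-\Delta/2$ and $\eta/2\le\alpha+\bar\epsilon/m\le K\eta$. Consequently,
$$\frac{2\bar\epsilon}m\le\kappa\le\frac{5\bar\epsilon}m,\qquad \kappa+\beta\le1-\frac\Delta4,\qquad \frac{\Delta}{100K\eta}\le\frac\beta\kappa\le\frac1\eta .\tag{7}$$
On $|g|\le\kappa+\beta$, the first two derivatives of $\arcsin g$ and $\sqrt{1-g^2}$ are therefore bounded by $C$.

**Clipped moments.** Put $R=\zeta/(\mathcal E+\Omega)$ and take $\|w\|\le R$. Let $\bar y$ be $y$ clipped to $[-2-\beta/\kappa,\ \beta/\kappa]$. Then
$$\varphi(1+y)=\arcsin(\kappa+\kappa\bar y),\qquad |\bar y|\le3/\eta\le6/a^2 .$$
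Let $\tau$ attain $\Omega$. For small $\zeta$, (7) gives $R\tau\le\zeta/\eta\le\beta/\kappa$. Since $\mathbb Ey=0$,
$$|\mathbb E\bar y|\le\mathbb E(|y|-R\tau)_+\le Rb(\tau)\le\zeta .$$
Also $\bar y^2\le\psi_{R\tau}(y)^2+12a^{-2}(|y|-R\tau)_+$, so $\mathbb E\bar y^2\le13\zeta/a^2$.

We have $ma^2\ge\max\{\epsilon^2,t/k\}$. Since $Kt/k\le1$, we also have $\bar\epsilon^2\le Kma^2$. It follows that
$$V:=m\kappa^2\,\mathbb E\bar y^2\le C\zeta\min\{K,\ \bar\epsilon^2k/t\}.\tag{8}$$
In particular, $V\le1$ for small $\zeta$.

**Expected score.** Let $z=\mathbb Ee^{\mathrm i\varphi(1+y)}$ and $z_0=e^{\mathrm i\gamma/m}=\sqrt{1-\kappa^2}+\mathrm i\kappa$. The expected clean block score is $\operatorname{Im}z^m$ by Proposition 1. The imaginary part of $z$ is exactly $\kappa+\kappa\mathbb E\bar y$. Taylor's formula controls its real part. Thus
$$|\operatorname{Im}(z-z_0)|\le\kappa\zeta,\qquad |\operatorname{Re}(z-z_0)|\le C(\kappa\zeta+V/m)\le CK\zeta/m .$$
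Every point $z'$ of the segment $[z_0,z]$ has $|z'|\le1$ and $|\operatorname{Im}z'|\le2\kappa$. There, the derivative of $\operatorname{Im}(z'^m)$ in the imaginary direction has modulus at most $m$. Its derivative in the real direction has modulus
$$m\,|\operatorname{Im}(z'^{\,m-1})|\le m(m-1)|\operatorname{Im}z'|\le2m^2\kappa .$$
Therefore, for small $\zeta$,
$$|\operatorname{Im}z^m-\sin\gamma|\le CK\zeta\,m\kappa\le\Delta\bar\epsilon/4 .\tag{9}$$

**Fluctuations.** Put
$$d_i(w)=\varphi(1+\langle w,X_i-\mu\rangle)-\varphi(1),\qquad D_j(w)=\sum_{i\in B_j}d_i(w).$$
Since $\varphi(1)=\gamma/m$, the clean block score is $\sin(\gamma+D_j)$. Taylor's formula gives $|\mathbb ED_j|\le C(\zeta\bar\epsilon+V)$, and independence gives $\operatorname{Var}D_j\le CV$. By (8),
$$\|D_j(w)\|_{L^2}\le C\sqrt\zeta\,\bar\epsilon\sqrt{k/t}.\tag{10}$$

Let $T$ be the supremum in (5) for the functions $\sin\{\gamma+D_j(w)\}-\sin\gamma$, with $\|w\|\le R$. Let $\varepsilon_j$ and $\varepsilon_i'$ be independent random signs. Symmetrization and contraction over blocks yield
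$$\mathbb ET\le\frac4k\,\mathbb E\sup_w\Big|\sum_j\varepsilon_j(D_j-\mathbb ED_j)\Big|+\frac4{\sqrt k}\sup_w|\mathbb ED_1| .$$
Given the signs $\varepsilon_j$, the sum has $n$ independent centered terms. Symmetrize again, now over observations. Since $\varphi$ is $C\kappa$-Lipschitz, the expected supremum is at most
$$2\,\mathbb E\sup_w\Big|\sum_i\varepsilon_i'd_i(w)\Big|\le C\kappa R\,\mathbb E\Big\|\sum_i\varepsilon_i'(X_i-\mu)\Big\|\le C\kappa Rn\mathcal E\le C\zeta\bar\epsilon k .$$
Together with (10) and $t\ge1$, this gives $\mathbb ET\le C\sqrt\zeta\,\bar\epsilon$. By (5) and (10), with probability at least $1-\delta$,
$$T\le C(\sqrt\zeta+1/K)\,\bar\epsilon\le\Delta\bar\epsilon/4,\tag{11}$$
provided $K$ is large and $\zeta$ is small.

**Corruption.** The replaced blocks change (2) by at most $2\bar\epsilon$. Each further replaced point changes one block score by at most $2\arcsin(\kappa+\beta)\le\pi(\kappa+\beta)$. The total effect of these points on (2) is at most
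$$\pi\alpha m(\kappa+\beta)\le\pi(5\alpha+\Delta/20)\,\bar\epsilon\le\Delta\bar\epsilon/4 .$$
Combining this with (9) and (11) gives
$$S(\mu,\theta')\ge(2+\Delta)\bar\epsilon-2\bar\epsilon-3\Delta\bar\epsilon/4>0 .$$
Now apply (6) with $\rho=\mathcal E+\Omega$.

**Few blocks.** If $k<Kt/\epsilon_*$, the piece size $m'$ satisfies $1\le m'<m$ for small $c$. Cutting retains $n'\ge n/2$ observations and produces at least $Kt/\epsilon_*$ pieces. The pieces are $(\epsilon,2\alpha)$-corrupted. Since $1/m'\le4Kt/(\epsilon_*n)$, both $a$ and $\eta$ grow by at most a constant factor, and so does $\Omega$. Jensen's inequality shows that $\mathcal E$ at most doubles. The preceding case completes the proof. ∎

### A.3 Lower bound and moment classes

*Proof of Theorem 4.* We may assume that $X$ is not constant. We first find $\|u\|\le1$ and a function $h$ such that
$$|h|\le1,\qquad \mathbb E[h\xi_u]\ge\Omega/8,\qquad\text{and either }\ \|h\|_{L^1}\le\eta\ \text{ or }\ \|h\|_{L^2}\le a .$$
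By continuity, some $\tau>0$ satisfies $b(\tau)=\eta\tau$. With $s=s(\tau)$, we have $\Omega\le2\eta\tau+as$.

Suppose $as\le2\eta\tau$. Choose $u$ with $\mathbb E(|\xi_u|-\tau)_+\ge\eta\tau/2$, and put $q=\mathbb P(|\xi_u|>\tau)$. Take
$$h=\min\{1,\eta/q\}\operatorname{sign}(\xi_u)\mathbf 1\{|\xi_u|>\tau\}.$$
Then $\|h\|_{L^1}\le\eta$ and $\mathbb E[h\xi_u]\ge\eta\tau/2\ge\Omega/8$.

Otherwise $as>2\eta\tau\ge a^2\tau$. Choose $u$ with $\mathbb E\psi_\tau(\xi_u)^2\ge s^2/2$, and take $h=a\psi_\tau(\xi_u)/s$. Then $|h|\le1$, $\|h\|_{L^2}\le a$, and $\mathbb E[h\xi_u]\ge as/2\ge\Omega/4$.

Define $dQ/dP=1+(h-\mathbb Eh)/12$. The two means are at least $\Omega/96$ apart, while
$$\mathrm{TV}(P,Q)\le\frac{\|h\|_{L^1}}{12},\qquad \mathrm{KL}(Q\|P)\le\frac{\|h\|_{L^2}^2}{144}\le\frac{\|h\|_{L^1}}{144}.$$
Consider the largest summand of $\eta$ or of $a$, as appropriate. Tensorization and Pinsker's inequality give at least one of
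$$\mathrm{TV}(P,Q)\le\frac\alpha4,\qquad \mathrm{TV}(P^{\otimes m},Q^{\otimes m})\le\frac\epsilon4,\qquad \mathrm{KL}(Q^{\otimes n}\|P^{\otimes n})\le\frac t{36}.$$

In the first two cases, couple the points or the blocks maximally. By Markov's inequality, the disagreements fit the corruption budget with probability at least $3/4$. On that event, the adversary turns the $P$-sample into the $Q$-sample. The two failure probabilities at radius $\Omega/200$ then sum to at least $3/4$.

In the third case, use no corruption. Any test has total error at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). One failure probability is therefore at least $\frac14(\delta/e)^{1/36}>\delta$. ∎

*Proof of Corollary 5.* We have $\mathcal E\le\sigma/\sqrt n$, $s(\tau)\le\sqrt v$, and $b(\tau)\le\nu_q^q\tau^{1-q}$. Taking $\tau=\nu_q\eta^{-1/q}$ gives
$$\Omega\le a\sqrt v+2g(\eta),\qquad g(x)=\inf_{q\ge2}\nu_qx^{1-1/q}.$$
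The function $g$ is concave and nonnegative, hence subadditive. Since $g(t/n)\le\sqrt{vt/n}$, (3) follows.

For the lower bound, Gaussian location in dimension $\lfloor\sigma^2/v\rfloor$ gives the classical term $\sigma/\sqrt n$. In Theorem 4, the centered moment norms of $Q$ are at most three times those of $P$. Apply that theorem to two scalar laws.

- The uniform law on $\pm\sqrt v/3$ has $\Omega\ge a\sqrt v/3$.
- Suppose $\eta_0=\alpha+\epsilon/m>0$. The symmetric law with total mass $\eta_0$ at $\pm H$ and the rest at zero has $\Omega\ge\eta_0H$. Take $H=\frac13\min\{\sqrt{v/\eta_0},\ \nu_p\eta_0^{-1/p}\}$. ∎

### A.4 Ordinary block means

Constants in this subsection are absolute.

**Lemma 10 (A band-limited score).** *For every integer $p\ge2$, there is a signed measure $\Lambda$ on $[0,4p]$ such that $\Psi(x)=\int\sin(\omega x)\Lambda(d\omega)$ satisfies*
$$|\Psi(x)-x|\le C|x|^p\quad(x\in\mathbb R),\qquad \int(1+\omega)^3e^{\omega^2/(2p)}\,|\Lambda|(d\omega)\le C .$$

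*Proof.* Fix a smooth, odd, compactly supported $\Phi$ with $\Phi(x)=x$ on $[-4,4]$. Write $\Phi(x)=\int_0^\infty\sin(\omega x)f(\omega)\,d\omega$, where $f$ decays rapidly. Define
$$\Psi_0(z)=\int_0^{4p}\sin(\omega z)f(\omega)e^{-\omega^2/(2p)}\,d\omega .$$
Let $z$ be complex with $|z|\le1$. For $\omega\ge4p$ we have $\omega-\omega^2/(2p)\le-4p$. Extending the integral to infinity thus changes it by at most $Ce^{-4p}$.

The extended integral is the convolution of $\Phi$ with the $\mathcal N(0,1/p)$ density. This convolution preserves the identity function. Also $\operatorname{Re}\{(z-x)^2\}\ge x^2/2$ for real $|x|\ge4$. Hence
$$|\Psi_0(z)-z|\le Ce^{-4p}+C\sqrt p\int_{|x|\ge4}|x|e^{-px^2/4}\,dx\le Ce^{-4p}.$$

Expand the odd function $\Psi_0(\arcsin z)-\arcsin z=\sum_jf_jz^j$. Cauchy's estimate on $|z|=1/2$ gives $|f_j|\le C2^je^{-4p}$. Put
$$\Psi(x)=\Psi_0(x)-\sum_{j<p}f_j\sin^jx .$$
For odd $j$, $\sin^jx$ is a combination of $\sin(lx)$, $l\le j$, with absolute coefficient sum one. This defines $\Lambda$. The correction adds at most $C(1+p)^3e^{p/2}2^pe^{-4p}\le C$ to the weighted integral.

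For $|x|\le1/4$, we have $\Psi(x)-x=\sum_{j\ge p}f_j\sin^jx$, which is at most $C|x|^p$ in modulus. For $1/4\le|x|\le1$, the error is at most $C2^pe^{-4p}\le C4^{-p}$. For $|x|\ge1$, use $|\Psi|\le C$. ∎

*Proof of Theorem 6.* When $\epsilon<t/k$, the bound for $(t/k,2)$ is $O(\sqrt{(\sigma^2+vt)/n})$. We may therefore assume $\epsilon\ge t/k$.

Let $\rho$ be the expression in braces, and take $\|w\|\le\zeta/\rho$. Put $\kappa=\gamma/m$ and $z(\omega)=\mathbb Ee^{\mathrm i\omega\kappa(1+y)}$. Without corruption, $\mathbb E\hat\phi(\omega)=z(\omega)^m$. For small $c$ and $\zeta$,
$$\gamma\le1,\qquad V:=m\kappa^2\mathbb Ey^2\le K^2\zeta^2/p\le1/(32p).$$
Since $\mathbb Ey=0$, we have $|z(\omega)-e^{\mathrm i\omega\kappa}|\le\omega^2V/(2m)$. This is at most $1/2$ on $[0,4p]$ because $p\le2m$. Consequently,
$$|z(\omega)|^m\ge e^{-\omega^2/(2p)},\qquad m|\operatorname{Im}z(\omega)|\le\omega+\omega^2 .\tag{12}$$

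Define
$$T(\omega)=2\epsilon+\sup_{\|w'\|\le\omega\gamma\zeta/\rho}\Big|\frac1k\sum_je^{\mathrm i\langle w',Z_j-\mu\rangle}-\mathbb Ee^{\mathrm i\langle w',Z_1-\mu\rangle}\Big| .$$
Then $|\hat\phi(\omega')-z(\omega')^m|\le T(\omega)$ for all $\omega'\le\omega$, all admissible $w$, and all corruptions. Apply symmetrization, contraction, and (5) to the real and imaginary parts of $e^{\mathrm i\langle w',Z_j-\mu\rangle}-1$. This yields
$$\|T(\omega)\|_{L^t}\le C\Big\{\epsilon+\frac{\omega\gamma\zeta}{\rho}\cdot\frac{\sigma+\sqrt{vt}}{\sqrt n}+\frac tk\Big\}\le C(\epsilon+\omega\gamma\zeta).\tag{13}$$

We claim that
$$\big|\psi_{\omega+\omega^2}\{m\operatorname{Im}\hat z(\omega)\}-m\operatorname{Im}z(\omega)\big|\le4(1+\omega)^2e^{\omega^2/(2p)}T(\omega).\tag{14}$$
If $e^{\omega^2/(2p)}T(\omega)>1/2$, this follows from the second bound in (12). Otherwise, $\hat\phi/z^m$ stays within $1/2$ of one on $[0,\omega]$. Uniqueness of continuous roots gives $\hat z=z\,(\hat\phi/z^m)^{1/m}$, with the principal root. That root is $(2/m)$-Lipschitz on the disc of radius $1/2$ about one. By (12), clipping cannot increase the error. This proves (14).

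Integrate (14) against $|\Lambda|$. By Minkowski's inequality, (13), and Lemma 10, the resulting upper bound has $L^t$ norm at most $C(\epsilon+\gamma\zeta)$. Markov's inequality then gives, with probability at least $1-\delta$ and uniformly in $w$,
$$S(\mu,\theta')\ge m\,\mathbb E\Psi\{\kappa(1+y)\}-C(1/K+\zeta)\gamma .$$
Finally, Lemma 10 and the definition of $\rho$ give
$$m\,\mathbb E\Psi\{\kappa(1+y)\}\ge\gamma\big\{1-C(\kappa^{1-1/p}\|1+y\|_{L^p})^p\big\}\ge\gamma\big\{1-C(\sqrt\gamma+K\zeta)^p\big\}.$$
Choose $K$ large, and then $\zeta$ and $c$ small. The score is positive, and (6) applies. ∎

*Proof of Theorem 7.* Under $P$, the normalized block sum $Y=m^{-1/2}\sum_{i\le m}X_i$ is standard normal. Let $G$ be an independent standard normal variable. Define the real odd polynomial
$$h(x)=m^{N/2}\,\mathbb E\big(x+\mathrm i\sqrt{1-1/m}\,G\big)^N .$$
Given $Y$, the law of $X_1$ is $\mathcal N(Y/\sqrt m,1-1/m)$. Positive integer powers of a circular complex Gaussian have mean zero. Hence $\mathbb E\{h(X_1)\mid Y\}=Y^N$. Also $\mathbb E|X_1+\mathrm iG|^{4N}=2^{2N}(2N)!$, so
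$$\|h\|_{L^4}\le(4Nm)^{N/2}\le H:=(2m)^N .$$

Write $M_j=\mathbb E|G|^j$ and $\zeta=\epsilon/(4mM_N)$. Put $\bar h=\psi_{1/(2\zeta)}(h)$ and $dQ/dP=1+\zeta\bar h$. This is a probability density because $\bar h$ is odd. Moreover, $\|h-\bar h\|_{L^2}\le2\zeta H^2$.

The assumption says that $\epsilon H^2\le1$. Since $M_N^2\ge2/\pi$, it follows that $3m\zeta^2H^2\le\epsilon/4$. Orthogonality of products of distinct centered factors gives
$$\Big\|\prod_{i\le m}\{1+\zeta\bar h(X_i)\}-1-\zeta\sum_{i\le m}\bar h(X_i)\Big\|_{L^2}\le m\zeta^2H^2 .$$
Replace $\bar h$ by $h$ in the linear term and condition on $Y$. The laws of $Y$ under $P$ and $Q$ then satisfy
$$2\,\mathrm{TV}\le\zeta mM_N+3m\zeta^2H^2\le\epsilon/2 .$$

On the other hand, $\mathbb E\{X_1h(X_1)\}=\sqrt m\,\mathbb E\{Yh(X_1)\}=\sqrt m\,M_{N+1}$. Therefore
$$\mathbb E_QX\ge\zeta\big(\sqrt m\,M_{N+1}-2\zeta H^2\big)\ge\frac{\epsilon}{8\sqrt m}\,\frac{M_{N+1}}{M_N}\ge\frac\epsilon8\sqrt{\frac Nm}.$$
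The last step uses $M_N^2\le M_{N-1}M_{N+1}=M_{N+1}^2/N$.

Couple the block means maximally. As in Theorem 4, the adversary can make the two observed lists agree with probability at least $3/4$. The conclusion follows. ∎

*Proof of Corollary 8.* For raw blocks, use (3) with $q=\max\{2,\log(m/\epsilon)\}\le2m$. For block means, use Theorem 6 with
$$p=\min\Big\{2m,\ \Big\lceil2+\frac{2\log(1/\epsilon)}{\log(2m)}\Big\rceil\Big\}.$$
Then $(m/\epsilon)^{1/p}\le C\sqrt m$, so the last term there is $O(\epsilon\sqrt{p/m})$.

Gaussian location and the two-point law in the proof of Corollary 5 give the first lower bound. For the second, apply Theorem 7 with the largest positive odd $N\le\log(1/\epsilon)/\{2\log(2m)\}$. Rescale both laws by $1/3$ so that they belong to the class. If no such $N$ exists, the first lower bound suffices. ∎

### A.5 Inference details

*Proof of Proposition 9.* Put $Y_j=\sqrt m\langle u,Z_j-\mu\rangle$. The central limit theorem gives $Y_1\Rightarrow G\sim\mathcal N(0,v_u)$. Hence $\sqrt m(\theta_0-\langle u,\mu\rangle)\to0$ in probability, and
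$$\phi_l:=\mathbb Ee^{\mathrm ilY_1/\lambda}\to e^{-l^2v_u/(2\lambda^2)}>0 .$$
With probability tending to one, all relevant arguments are near zero. The pilot then cancels exactly because $\sum_llc_l=1$. Corruption changes each empirical characteristic function by $o(k^{-1/2})$. Taylor's formula therefore gives
$$\sqrt n(\hat\theta-\langle u,\mu\rangle)=\lambda\sqrt k\sum_lc_l\arg\phi_l+\frac\lambda{\sqrt k}\sum_j\sum_lc_l\operatorname{Im}\frac{e^{\mathrm ilY_j/\lambda}}{\phi_l}+o_p(1).$$

The imaginary part of $\log\mathbb Ee^{\mathrm ix\xi_u}$ is a polynomial with only odd powers between $3$ and $p$, plus $o(|x|^p)$. The coefficients $c_l$ cancel this polynomial. The first term is thus $o(\sqrt k\,m^{1-p/2})=o(1)$.

The summands in the second term are centered and uniformly bounded, so Lindeberg's theorem applies. The limiting variance is $V_\lambda$, by the identity
$$\mathbb E\{\sin(xG)\sin(x'G)\}=e^{-(x^2+x'^2)v_u/2}\sinh(xx'v_u).$$
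Finally, $|\hat\phi_1|\to e^{-v_u/(2\lambda^2)}$ in probability. Expanding $\sinh$ and using $\sum_llc_l=1$ gives $V_\lambda\to v_u$. ∎
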